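\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{Optimal Consolidation:\\
A Dimension-Free Median Law for the Order-Gap}
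\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that alternates between taking in evidence and consolidating its
state can monitor the \emph{order-gap}, the distance between the results of
performing the two steps in either order. Near equilibrium, this signal is
proportional to the error exactly when a commutator Gramian is positive
definite. So far the condition has been checked for one consolidation operator
at a time. We determine when some consolidation operator satisfies it, and how
large the sensitivity can be made.

Subtract the best scalar from each evidence Jacobian and take the median
singular value of the resulting family. This number is the optimal
sensitivity, up to a universal factor that depends neither on the dimension
nor on the number or distribution of events. A single operator is optimal in
this sense for all eigenvalues of the Gramian at once. Moreover, every
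consolidation operator can be brought within a factor polynomial in $\beta$ of
the optimum by a correction of size $\beta$. In particular, a faithful
order-gap exists if and only if the evidence Jacobians have no common
eigenspace of more than half the dimension. We apply these results to
gradient descent, actor-critic learning and recursive language models.
\end{abstract}

\noindent\textbf{Keywords.}
order-gap; commutator Gramian; convergence diagnostics; optimal design;
singular values; dimension-free bounds.

\setcounter{tocdepth}{2}
\tableofcontents

\section*{Notation}
\addcontentsline{toc}{section}{Notation}

Matrices are real, and $[A,B]=AB-BA$. We write $\norm{\cdot}$ for Hilbert space
and operator norms, $\norm{\cdot}_F$ for the Frobenius norm, and
$s_1\ge s_2\ge\cdots$ for singular values.

\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Symbol} & \textbf{Meaning} & \textbf{Reference}\\
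\midrule
$A$, $B_e$ & Jacobians of consolidation and expansion & \S\ref{sec:operators}\\
$\bB$, $\bS_A$ & The maps $x\mapsto(B_ex)_e$ and $x\mapsto([A,B_e]x)_e$ & \S\ref{sec:operators}\\
$G_A$ & Commutator Gramian & Eq.~\eqref{eq:gramian}\\
$\mu(Q)$ & Root-mean-square sensitivity & Eq.~\eqref{eq:mu}\\
$h$, $\ell$ & $\lceil d/2\rceil$ and $\lfloor d/2\rfloor$ & Def.~\ref{def:spread}\\
$\nu_i$, $m$ & The $i$th spread and the median spread $\nu_h$ & Def.~\ref{def:spread}\\
$\Ss$ & Space of allowed matrices & \S\ref{sec:setting}\\
\bottomrule
\end{tabular}
\end{center}

\section{Introduction}

An iterative learner has to decide when to stop without seeing its distance
from equilibrium. \citet{guha} proposes to watch the order-gap
\[
\Omega(\theta;e)=\norm{Q(P_e(\theta))-P_e(Q(\theta))},
\]
where the expansion operator $P_e$ incorporates a random event $e$ and the
consolidation operator $Q$ reworks the state without new evidence. The error
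bounds of that framework rest on a sensitivity assumption: the expected
order-gap must be at least a constant times the distance to equilibrium. If
$A$ and $B_e$ are the $d\times d$ Jacobians of $Q$ and $P_e$ at equilibrium,
the assumption is governed by the commutator Gramian
\begin{equation}\label{eq:gramian}
G_A=\Ex\bigl[[A,B_e]^\top[A,B_e]\bigr].
\end{equation}

The assumption fails for some standard algorithms. Guha shows that ordinary
actor-critic consolidation is blind to policy errors, and adds a coupling term
designed for that case. The general question remains. The evidence is given,
but the consolidation operator is ours to choose. For which learners does a
good choice exist? How good can it be? How far must it be from the operator
already in use? Our answer is the following.

\begin{quote}
\emph{The best achievable sensitivity is the median singular value of the
centred evidence, and any consolidation operator can be made nearly optimal by
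a small correction.}
\end{quote}

Precisely, let $m^2$ be the $\lceil d/2\rceil$th largest eigenvalue of
$\Ex[(B_e-\lambda_eI)^\top(B_e-\lambda_eI)]$, minimised over scalars
$\lambda_e$. We prove that, for a universal constant $c_0>0$,
\begin{equation}\label{eq:law}
c_0\,m\;\le\;\max_{\norm{A}\le1}\;\min_{\norm{x}=1}\;
\bigl(\Ex\norm{[A,B_e]x}^2\bigr)^{1/2}\;\le\;2m .
\end{equation}
The only hypothesis is $\Ex\norm{B_e}^2<\infty$. The matrices $B_e$ need not be
normal or commute with one another, and there may be infinitely many of them.

The paper makes four contributions.

\begin{itemize}
\item \textbf{The median law and an exact existence criterion
(Corollary~\ref{cor:law}).} Besides \eqref{eq:law}, we show that the
sensitivity assumption can be met if and only if the $B_e$ have no common
eigenspace of dimension greater than $d/2$.

\item \textbf{Simultaneous optimality and repair (Theorem~\ref{thm:main}).}
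Within distance $\beta$ of any contraction there is one matrix $A$ for which
\emph{every} eigenvalue of $G_A$ is within a factor polynomial in $\beta$ of
its largest possible value. For gradient learners in even dimension, $A$ can
be the Jacobian of a proximal map.

\item \textbf{A quantile law for several operators
(Corollary~\ref{cor:quantile}).} With $n$ consolidation operators, the median
is replaced by the $\lceil d/(n+1)\rceil$th singular value, again with
universal constants.

\item \textbf{Consequences in three domains (Section~\ref{sec:domains}).}
For example, no differentiable consolidation makes the order-gap faithful for
a linear actor-critic learner whose actor has more parameters than its critic.
\end{itemize}

Section~\ref{sec:framework} sets up the problem. Section~\ref{sec:principle}
proves the upper bound and explains the construction, which is carried out in
Section~\ref{sec:theory}. Section~\ref{sec:domains} gives applications, and
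Sections~\ref{sec:related} and~\ref{sec:discussion} cover earlier work and
limitations.

\section{The Design Framework}\label{sec:framework}

\subsection{Two Operators and Their Commutator}\label{sec:operators}

We use the noiseless, fixed-sampling setting of \citet{guha} in Euclidean
$\R^d$. Events are drawn from a probability space $\E$. Each $P_e$ is
$L$-Lipschitz, fixes $\theta^\star$, and has a Jacobian $B_e$ there. A
\emph{consolidation operator of rate} $\rho<1$ is a $\rho$-Lipschitz map $Q$
that fixes $\theta^\star$ and has a Jacobian $A$ there.

Let $\Hs=L^2(\E;\R^d)$. Deterministic matrices act on $\Hs$ pointwise. A
square-integrable random matrix $B_e$ defines a linear map
$\bB:\R^d\to\Hs$ by $\bB x=(B_ex)_e$. For a scalar function
$\lambda\in L^2(\E)$, we write $\bB-\lambda$ for the map defined by
$B_e-\lambda_eI$. Set
\[
\bS_A=A\bB-\bB A .
\]
The eigenvalues of $G_A$ are the numbers $s_j(\bS_A)^2$, and $\bS_A$ does not
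change when $\bB$ is replaced by $\bB-\lambda$.

For $p\in\{1,2\}$, the chain rule and dominated convergence give
\begin{equation}\label{eq:linear}
\bigl(\Ex\,\Omega(\theta^\star+x;e)^p\bigr)^{1/p}
=\bigl(\Ex\norm{[A,B_e]x}^p\bigr)^{1/p}+o(\norm{x}).
\end{equation}
The \emph{sensitivity} of $Q$ is therefore
\begin{equation}\label{eq:mu}
\mu(Q):=\liminf_{\theta\to\theta^\star}
\frac{(\Ex\,\Omega(\theta;e)^2)^{1/2}}{\norm{\theta-\theta^\star}}
=s_d(\bS_A).
\end{equation}
We call $Q$ \emph{faithful} if it satisfies Guha's assumption, that is, if
$\Ex\,\Omega(\theta;e)$ is at least a positive multiple of
$\norm{\theta-\theta^\star}$ near $\theta^\star$. The two seminorms on the right
of \eqref{eq:linear} have the same kernel, so $Q$ is faithful if and only if
$\mu(Q)>0$.

\subsection{The Median Spread}

\begin{definition}[Spreads]\label{def:spread}
Put $h=\lceil d/2\rceil$ and $\ell=\lfloor d/2\rfloor$. The \emph{spreads} of
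the evidence and its \emph{median spread} are
\[
\nu_i=\min_{\lambda\in L^2(\E)}s_i(\bB-\lambda)\quad(1\le i\le d),
\qquad m=\nu_h .
\]
\end{definition}

The minima are attained. Indeed, projecting $\lambda$ onto the
finite-dimensional span of the entries of $B_e$ does not increase any
$\norm{(\bB-\lambda)x}$, and $s_i(\bB-\lambda)\ge\norm{\lambda}-\norm{\bB}$.
A single matrix is the case in which $\E$ is a point.

\begin{lemma}[Two centres are close]\label{lem:centres}
For all $\lambda,\lambda'\in L^2(\E)$,
\[
\norm{\lambda-\lambda'}\le s_h(\bB-\lambda)+s_h(\bB-\lambda').
\]
\end{lemma}

\begin{proof}
Each of the two maps is bounded by its $h$th singular value on a subspace of
dimension $d-h+1>d/2$. Apply their difference to a unit vector common to both
subspaces.
\end{proof}

\section{The Design Principle}\label{sec:principle}

The commutator tests the evidence at only two vectors, $x$ and $Ax$. It can
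therefore at most double the number of directions that the centred evidence
detects.

\begin{proposition}[Upper bound]\label{prop:upper}
For every matrix $A$ and every $j$,
\[
s_j(\bS_A)\le2\norm{A}\,\nu_{\lceil j/2\rceil}.
\]
\end{proposition}

\begin{proof}
Put $i=\lceil j/2\rceil$, so that $j\ge2i-1$. Apply Weyl's inequality
$s_{2i-1}(X-Y)\le s_i(X)+s_i(Y)$ to $X=A(\bB-\lambda)$ and $Y=(\bB-\lambda)A$,
and minimise over $\lambda$.
\end{proof}

To approach this bound, a consolidation operator must do two things.

\begin{quote}
\emph{It must carry the half of the state space that the evidence detects
least into the half that it detects most, and it must prevent the two terms of
the commutator from cancelling.}
\end{quote}

For one symmetric matrix, both can be done by pairing eigenvectors. In general
there is no common eigenbasis, and a random choice is not enough. If $B$ is an
orthogonal projection of rank $d/2$ and $A$ has independent $N(0,1/d)$ entries,
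then $m=1/2$. But $s_d([A,B])$ is the least singular value of two square
Gaussian blocks, which is typically of order $1/d$ \citep{edelman}.

Our construction has three parts.

\textbf{A rotation for the diffuse evidence.}
After a bounded number of principal components are removed from the random
matrix $B_e$, a random rotation prevents cancellation in what remains, up to a
small error.

\textbf{A coupling of the two halves.}
An explicit correction carries the weak directions into the strong ones.

\textbf{A determinant maximisation for the principal components.}
A last correction prevents cancellation in all the removed components at once.
It leaves no additive error, so its constant may depend on the number of
components without interfering with the first step.

\section{Construction, Bounds, and Sensitivity Guarantees}\label{sec:theory}

\subsection{Setting and Tools}\label{sec:setting}

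Until Theorem~\ref{thm:main} we assume $d\ge2$. We treat two cases together.
In both, $a$ and $b$ range over unit vectors.
\begin{itemize}
\item \emph{General case.} $\Ss$ is the space of all $d\times d$ matrices, and
a \emph{move} is a matrix $E=ab^\top$.
\item \emph{Symmetric case.} $d$ is even, $\Ss$ is the space of symmetric
matrices, and a move is a matrix $E=\frac12(ab^\top+ba^\top)$.
\end{itemize}
Every move has $\norm{E}_F\le1$, and $[E,B]$ has rank at most $4$ for every $B$.
The negative of a move is a move. For $X\in\Ss$, the maximum of $\ip{X}{E}_F$
over moves is $\norm{X}$.

We use two classical inequalities. \emph{Markov's inequality}
\citep{borwein} states that a real polynomial $\varphi$ of degree at most $D$
satisfies $\max|\varphi'|\le(D^2/u)\max|\varphi|$ on any interval of length
$2u$. The \emph{Donsker--Varadhan inequality} states that, for probability
measures $\pi,\pi'$ and $\pi'$-integrable $f$,
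\[
\int f\,d\pi'\le\mathrm{KL}(\pi'\,\|\,\pi)+\log\int e^f\,d\pi .
\]

\subsection{Staying Away from Singular Commutators}

The first lemma finds a matrix whose commutators with $B_1,\dots,B_k$ remain
invertible after a short step, of real or complex length, along any move.

\begin{lemma}[Stable matrices exist]\label{lem:stable}
Let $B_1,\dots,B_k\in\Ss$, and suppose that none of the polynomials
$A\mapsto\det[A,B_i]$ vanishes identically on $\Ss$. Let $A_1\in\Ss$ and
$0<\eta\le1$, and put $K=1024k^4/\eta$. There is $A\in\Ss$ with
$\norm{A-A_1}\le\eta$ such that, for every $i$ and every move $E$, the matrix
$[A,B_i]$ is invertible and $[A,B_i]^{-1}[E,B_i]$ has spectral radius at most
$K$.
\end{lemma}

\begin{proof}
Put $F(A)=\prod_i\det[A,B_i]$, $D=4k$ and $\tau=\eta/D$. Let $A$ maximise
\[
|F(A)|\exp\bigl(-\norm{A-A_1}_F^2/(2\tau^2)\bigr)
\]
over $\Ss$. The maximum exists and is positive. Write $X=A-A_1$. For a move
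$E$, the polynomial
\[
\varphi(t)=\frac{F(A+tE)}{F(A)}
=\prod_{i=1}^k\det\bigl(I+t[A,B_i]^{-1}[E,B_i]\bigr)
\]
has degree at most $D$. By maximality,
\begin{equation}\label{eq:max}
|\varphi(t)|\le\exp\Bigl(\frac{2t\ip{X}{E}_F+t^2}{2\tau^2}\Bigr)
\qquad(t\in\R).
\end{equation}

\emph{Distance from $A_1$.}
Suppose $u=\norm{X}>0$, and choose $E$ with $\ip{X}{E}_F=u$. Equality holds in
\eqref{eq:max} at $t=0$, so $\varphi'(0)=u/\tau^2$. Also $|\varphi|\le1$ on
$[-2u,0]$. Markov's inequality gives $u/\tau^2\le D^2/u$, so $u\le D\tau=\eta$.

\emph{A zero-free disc.}
For any move we now have $|\ip{X}{E}_F|\le D\tau$. By \eqref{eq:max},
$|\varphi|\le e^{1+1/32}<3$ on $[-\tau/D,\tau/D]$. Iterating Markov's
inequality gives $|\varphi^{(j)}(0)|\le3(D^3/\tau)^j$. For complex $t$ with
$|t|\le\tau/(4D^3)=1/K$, Taylor's formula yields
\[
|\varphi(t)-1|\le3(e^{1/4}-1)<1 .
\]
No factor of $\varphi$ vanishes in this disc, which bounds the spectral radii.
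\end{proof}

\subsection{When Stability Implies Sensitivity}

We next turn stability into a lower bound. For the later argument it is
essential that the scalar in this bound can be fixed before $A$ is chosen.

\begin{lemma}[Lower bound at a median centre]\label{lem:one}
Let $A,B\in\Ss$ with $\norm{A}\le2$, and let $K\ge1$. Suppose that
$\Sigma=[A,B]$ is invertible and that $\Sigma^{-1}[E,B]$ has spectral radius at
most $K$ for every move $E$. If $\lambda\in\R$ minimises $s_h(B-\lambda I)$,
then
\[
\norm{(B-\lambda I)x}\le C_1K^4\norm{\Sigma x}\qquad(x\in\R^d),
\]
where $C_1$ is a universal constant.
\end{lemma}

\begin{proof}
Put $W=\Sigma^{-1}$ and $N=\norm{W}$. Choose unit vectors with $Wa_0=Nb_0$ and
$W^\top b_0=Na_0$. Adding a multiple of $I$ to $B$ affects neither the
hypothesis nor the conclusion, so we may assume $b_0^\top Bb_0=0$. Consider the
four bilinear forms in $(a,b)$ given by
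\[
w=b^\top Wa,\qquad p=b^\top BWa,\qquad q=b^\top WBa,\qquad z=b^\top BWBa .
\]
Our normalisation says that $p(a_0,b_0)=0$.

\emph{Step 1: two scalar bounds.}
With $K_0=4K$, we claim that for unit $a,b$,
\begin{equation}\label{eq:scalar}
|p-q|\le K_0,\qquad |wz-pq|\le K_0^2 .
\end{equation}
Let $\Delta=[ab^\top,B]=a(b^\top B)-(Ba)b^\top$. This factorisation shows that
$W\Delta$ has the same nonzero eigenvalues, with multiplicity, as
\[
T=\begin{pmatrix}p&-z\\ w&-q\end{pmatrix},
\qquad \tr T=p-q,\qquad \det T=wz-pq .
\]
In the general case, \eqref{eq:scalar} follows at once.

In the symmetric case, $W^\top=-W$ and $[E,B]=\frac12(\Delta-\Delta^\top)$.
Hence $\tr(W[E,B])=\tr T$. There are at most four nonzero eigenvalues, so
$|\tr T|\le4K$. Since $p(a,a)=-q(a,a)$, this also gives $|q(a,a)|\le2K$. Write
$\Delta=UJV^\top$, where $U=(a,Ba)$, $V=(b,Bb)$ and
$J=\bigl(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\bigr)$. Then
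$U^\top WU=q(a,a)J$ and $V^\top WV=q(b,b)J$, so
$\tr(W\Delta W\Delta^\top)=-2q(a,a)q(b,b)$. Consequently
\[
\tr\bigl((W[E,B])^2\bigr)=\tfrac12\tr(T^2)+q(a,a)q(b,b).
\]
The left side has modulus at most $4K^2$. Thus $|\tr(T^2)|\le16K^2$, and
$|\det T|=\frac12|(\tr T)^2-\tr(T^2)|\le16K^2$. This proves \eqref{eq:scalar}.

\emph{Step 2: bounds on $BW$ and $WB$.}
By \eqref{eq:scalar} and homogeneity,
\begin{equation}\label{eq:null}
w(a,b)=0\quad\Longrightarrow\quad|p(a,b)|\le2K_0\norm{a}\norm{b}.
\end{equation}
Let $a'\perp a_0$ and $b'\perp b_0$ have norm at most $1$, and put
$t=w(a',b')/N\in[-1,1]$. The form $w$ vanishes at the three pairs
\[
(a_0,b'),\qquad(a',b_0),\qquad(a'-ta_0,\;b'+b_0).
\]
By \eqref{eq:null}, $|p|$ is at most $2K_0$, $2K_0$ and $4K_0$ at these pairs.
Expanding the third gives $|p(a',b')|\le8K_0$. Decomposing arbitrary unit
vectors along $a_0$, $b_0$ and their complements gives $\norm{BW}\le12K_0$.
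By \eqref{eq:scalar}, $\norm{WB}\le13K_0$.

\emph{Step 3: a bound on $BWB$.}
We now have $|wz|\le157K_0^2$ for unit $a,b$. Given any two unit vectors, there
is a unit vector whose inner product with each has modulus at least $1/\sqrt2$.
If $BWB\ne0$, choose $a$ in this way for leading right singular vectors of $W$
and $BWB$. Then choose $b$ in this way for the directions of $Wa$ and $BWBa$.
For this pair, $|wz|\ge N\norm{BWB}/4$. With $K_1=628K_0^2$, we conclude that
\begin{equation}\label{eq:three}
\norm{BW}\le K_1,\qquad\norm{WB}\le K_1,\qquad\norm{BWB}\le K_1/N .
\end{equation}

\emph{Step 4: a dimension count.}
We show that $s:=s_h(B)\le12K_1^2/N$. Suppose not. Let $H$ be the span of the
first $h$ right singular vectors of $B$, with orthogonal projection $\pi_H$,
so that $\norm{Bv}\ge s\norm{\pi_Hv}$ for all $v$. For $u\in H$ and $t\in\R$,
put
\[
y=WBu+tb_0=W(Bu+ta_0/N),\qquad n=\norm{u}+|t| .
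\]
By \eqref{eq:three}, $\norm{By}\le K_1n/N$. The identity $\Sigma y=Bu+ta_0/N$
can be rewritten as
\[
B(u+Ay)=ABy-ta_0/N .
\]
The right side has norm at most $3K_1n/N$. Hence
$\norm{u+\pi_HAy}\le n/(4K_1)$, and so $\norm{u}\le2\norm{y}+n/(4K_1)$.
Also $|t|\le\norm{y}+K_1\norm{u}$. Therefore
\[
n\le\norm{y}+2K_1\norm{u}\le5K_1\norm{y}+n/2,
\]
that is, $n\le10K_1\norm{y}$. The vectors $y$ thus form a subspace of dimension
$h+1$, and its nonzero elements satisfy
$\norm{By}\le10K_1^2\norm{y}/N<s\norm{y}$. Since $2h+1>d$, this subspace
contains a nonzero vector of $H$, a contradiction.

\emph{Step 5: moving the centre.}
Lemma~\ref{lem:centres} and Step 4 give $|\lambda|\le2s\le24K_1^2/N$. Since
$\norm{Bx}\le K_1\norm{\Sigma x}$ and $\norm{x}\le N\norm{\Sigma x}$, we obtain
$\norm{(B-\lambda I)x}\le25K_1^2\norm{\Sigma x}$.
\end{proof}

\begin{proposition}[Finitely many components]\label{prop:finite}
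For any $B_1,\dots,B_k\in\Ss$ there are $\lambda_1,\dots,\lambda_k\in\R$ with
the following property. Whenever $A_1\in\Ss$, $0<\eta\le1$ and
$\norm{A_1}+\eta\le2$, there is $A\in\Ss$ with $\norm{A-A_1}\le\eta$ and
\[
\norm{(B_i-\lambda_iI)x}\le\Gamma\norm{[A,B_i]x}
\quad\text{for all $i$ and $x$},\qquad
\Gamma=C_1(1024k^4/\eta)^4 .
\]
\end{proposition}

\begin{proof}
The space $\Ss$ contains the matrix $A_*$ of a permutation without fixed
points, and $[A_*,\operatorname{diag}(1,\dots,d)]$ is invertible. So
$B\mapsto\det[A_*,B]$ is a nonzero polynomial on $\Ss$. Choose
$B_i^{(n)}\to B_i$ in $\Ss$ at which it does not vanish, and let
$\lambda_i^{(n)}$ minimise $s_h(B_i^{(n)}-\lambda I)$. These scalars are bounded
by Lemma~\ref{lem:centres}. After passing to a subsequence, they converge to
limits $\lambda_i$.

Now let $A_1$ and $\eta$ be given. Lemmas~\ref{lem:stable} and~\ref{lem:one}
provide matrices $A^{(n)}$ within $\eta$ of $A_1$ that satisfy the inequalities
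for $B_i^{(n)}$ and $\lambda_i^{(n)}$. Any limit point $A$ has the required
property.
\end{proof}

\subsection{Diffuse Evidence}

The constant in Proposition~\ref{prop:finite} grows with $k$. The next lemma
allows us to keep $k$ bounded, whatever the number of events. An orthogonal
projection $\Pi$ of $L^2(\E)$ acts on $\Hs$ coordinate by coordinate, and
commutes there with every deterministic matrix.

\begin{lemma}[Decorrelation outside $k$ components]\label{lem:diffuse}
Let $\Ls\subset\Hs$ be a subspace of dimension at most $2d$, and let $k\ge1$.
There are an orthogonal projection $\Pi$ of $L^2(\E)$ with $\dim\ker\Pi\le k$
and an orthogonal matrix $O\in\Ss$ such that
\[
|\ip{O\Pi X}{Y}|\le20k^{-1/4}\norm{X}\norm{Y}\qquad(X,Y\in\Ls).
\]
\end{lemma}

\begin{proof}
\emph{Principal components.}
We may assume $n=\dim\Ls\ge1$. An isometry $\mathbf V:\R^n\to\Ls$ is given by a
random $d\times n$ matrix $V(e)$. Its principal component expansion is a finite
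sum $V(e)=\sum_j\xi_j(e)V_j$. Here the $\xi_j$ are orthonormal in $L^2(\E)$, and
the $V_j$ are Frobenius-orthogonal with nonincreasing Frobenius norms. Since
$\sum_jV_j^\top V_j=I_n$, we have
\[
\sum_j\norm{V_j}_F^2\le2d,\qquad\norm{V_j}_F^2\le2d/k\quad(j>k).
\]
Let $\Pi$ project onto the orthogonal complement of the $\xi_j$ with $j\le k$,
and put $\Psi(M)=\sum_{j>k}V_j^\top MV_j$. Then
$\ip{M\Pi\mathbf Vx}{\mathbf Vy}=y^\top\Psi(M)x$. It suffices to find $O$ with
$\norm{\Psi(O)}\le20k^{-1/4}$.

\emph{A Gaussian bound.}
Let $Z$ be a $d\times d$ matrix with independent $N(0,1/d)$ entries. The
centred Gaussian variable $y^\top\Psi(Z)x$ has variance
\[
v(x,y)=\frac1d\sum_{i,j>k}\ip{V_ix}{V_jx}\ip{V_iy}{V_jy}.
\]
Let $x,y$ be unit vectors, and let $g,g'$ be independent standard Gaussian
vectors in $\R^n$. Cauchy--Schwarz gives $v(x,y)\le1/d$. Since
$\Ex\ip{V_ig}{V_jg}=\delta_{ij}\norm{V_j}_F^2$, we also have
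\[
\Ex\,v(g,y)\le\frac2k,\qquad\Ex\,v(x,g')\le\frac2k,\qquad
\Ex\,v(g,g')\le\frac{4d}k .
\]
The function $v$ is a quadratic form in each argument. With
$\tau^2=\sqrt k/(2d)$, it follows that
\[
\Ex\,v(x+\tau g,\,y+\tau g')
\le\frac1d+\frac{4\tau^2}{k}+\frac{4d\tau^4}{k}\le\frac4d .
\]
Let $\pi$ be the law of $(\tau g,\tau g')$, and let $\pi'$ be its translate by
$(x,y)$. Then $\mathrm{KL}(\pi'\,\|\,\pi)=1/\tau^2$. For $t>0$, apply the
Donsker--Varadhan inequality to
$f(a,b)=t\,b^\top\Psi(Z)a-t^2v(a,b)/2$. This gives
\[
t\,y^\top\Psi(Z)x\le\frac{2t^2}{d}+\frac{2d}{\sqrt k}+\log\int e^f\,d\pi .
\]
The last integral does not depend on $x$ or $y$, and its expectation over $Z$
is $1$. Take the supremum over $x,y$, then the expectation, and use Jensen's
inequality. The choice $t=dk^{-1/4}$ yields
\begin{equation}\label{eq:gauss}
\Ex\norm{\Psi(Z)}\le4k^{-1/4}.
\end{equation}

\emph{From Gaussian to orthogonal.}
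In the polar decomposition $Z=O|Z|$, the two factors are independent, and
$\Ex|Z|=\alpha I$ by rotation invariance. We have $\Ex\tr|Z|^2=d$ and
$\Ex\tr|Z|^4=2d+1\le3d$, so H\"older's inequality gives $\alpha\ge1/\sqrt3$.
Thus $\Ex[Z\mid O]=\alpha O$. Jensen's inequality and \eqref{eq:gauss} give
$\Ex\norm{\Psi(O)}\le4\sqrt3\,k^{-1/4}$, which settles the general case.

In the symmetric case, let $O'$ be the orthogonal polar factor of the upper
right $(d/2)\times(d/2)$ block of $Z$, and put
\[
O=\begin{pmatrix}0&O'\\ O'^\top&0\end{pmatrix}.
\]
The same argument gives $\Ex[Z+Z^\top\mid O']=\alpha'O$ with
$\alpha'\ge1/\sqrt6$. Since $\Psi(Z^\top)=\Psi(Z)^\top$, we obtain
$\Ex\norm{\Psi(O)}\le8\sqrt6\,k^{-1/4}\le20k^{-1/4}$.
\end{proof}

\subsection{The Repair Theorem}

\begin{theorem}[Simultaneously optimal repair]\label{thm:main}
There is a universal constant $\kappa$ with the following property. Let
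$d\ge1$, let $B_e$ be a square-integrable random $d\times d$ matrix, let
$\norm{A^\circ}\le1$, and let $0<\beta\le1$. Put $c=(\beta/2)^\kappa$. There
are a matrix $A$ with $\norm{A-A^\circ}\le\beta$ and a function
$\lambda\in L^2(\E)$ such that:
\begin{enumerate}
\item[(i)] \textnormal{(Every direction.)} For all $x\in\R^d$,
\[
\norm{\bS_Ax}\ge c\,\bigl(\norm{(\bB-\lambda)x}+m\norm{x}\bigr).
\]
\item[(ii)] \textnormal{(Every singular value.)} For all $1\le j\le d$,
\[
s_j(\bS_A)\ge c\,\nu_{\lceil j/2\rceil}
\ge\frac c2\max_{\norm{A'}\le1}s_j(\bS_{A'}).
\]
\item[(iii)] \textnormal{(Symmetry.)} If $d$ is even and $A^\circ$ and the $B_e$
are symmetric, then $A$ is symmetric.
\end{enumerate}
\end{theorem}

\begin{proof}
For $d=1$, take $\lambda_e=B_e$ and $A=A^\circ$. Let $d\ge2$. We work in the
symmetric case under the hypotheses of (iii), and in the general case
otherwise. After subtracting a scalar function from $\bB$, we may assume
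$s_h(\bB)=m$. Set
\[
\varepsilon=\beta^3/524^2,\qquad k=\lceil(20/\varepsilon)^4\rceil,\qquad
\eta=\beta/16 .
\]

\emph{Choice of the centre.}
Apply Lemma~\ref{lem:diffuse} to
$\Ls=\operatorname{range}(\bB)+\operatorname{range}(A^\circ\bB)$ to obtain $\Pi$
and $O$. Let $(\xi_i)$ be an orthonormal basis of $\ker\Pi$, and put
$B_i=\Ex[\xi_i(e)B_e]\in\Ss$. There are at most $k$ of these matrices. Let
$\lambda_i$ and $\Gamma$ be given by Proposition~\ref{prop:finite}, after
padding the list with zero matrices if necessary. Define
\[
\lambda=\sum_i\lambda_i\xi_i,\qquad\bC=\bB-\lambda,\qquad s=s_h(\bC).
\]
Then $s\ge m$, and Lemma~\ref{lem:centres} gives $\norm{\lambda}\le m+s\le2s$.

\emph{Construction of $A$.}
Let $H_+$ and $H_-$ be the spans of the first $\ell$ and the last $\ell$ right
singular vectors of $\bC$, with orthogonal projections $\pi_+$ and $\pi_-$.
Put $A_0=A^\circ+\frac\beta2O$. Write the square block
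$M=\pi_+A_0|_{H_-}$ in polar form $M=J|M|$, where $J$ is an isometry of $H_-$
onto $H_+$. Extend $J$ by zero on $H_-^\perp$, and put
\[
A_1=A_0+\tfrac\beta8(J+J^\top).
\]
Since $H_+\perp H_-$, we have $\norm{J+J^\top}=1$ and
$\pi_+A_1|_{H_-}=J(|M|+\frac\beta8I)$. Let $A$ be given by
Proposition~\ref{prop:finite} for $A_1$ and $\eta$. Then $A\in\Ss$,
$\norm{A-A^\circ}\le\beta$, $\norm{A}\le2$, and
\begin{equation}\label{eq:block}
\norm{A-A_0}\le\tfrac{3\beta}{16},\qquad
s_\ell\bigl(\pi_+A|_{H_-}\bigr)\ge\tfrac\beta{16}.
\end{equation}
Fix $x$, and put $R=\norm{\bC x}+\norm{\bS_Ax}$. We shall bound $R$ by a
multiple of $\norm{\bS_Ax}$.

\emph{The two halves.}
The identity $\bC Ax=A\bC x-\bS_Ax$ gives $\norm{\bC Ax}\le2R$. Write
$x=x'+\pi_-x$. Both $x'$ and $H_+$ lie in the span of the first $h$ singular
vectors, so $s\norm{x'}\le R$ and $s\norm{\pi_+Ax}\le2R$. By \eqref{eq:block},
\[
\tfrac\beta{16}\norm{\pi_-x}\le\norm{\pi_+Ax}+2\norm{x'}.
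\]
Combining these estimates with $\norm{\lambda}\le2s$ gives
\begin{equation}\label{eq:halves}
s\norm{x}\le\frac{65R}{\beta},\qquad
\norm{\bB x}+\norm{\bS_Ax}\le R+2s\norm{x}\le\frac{131R}{\beta}.
\end{equation}

\emph{The principal components.}
The coefficient of $\bS_Ax$ along $\xi_i$ is $[A,B_i]x$. By
Proposition~\ref{prop:finite} and Bessel's inequality,
\begin{equation}\label{eq:head}
\norm{(I-\Pi)\bC x}^2=\sum_i\norm{(B_i-\lambda_iI)x}^2
\le\Gamma^2\norm{\bS_Ax}^2 .
\end{equation}

\emph{The diffuse part.}
Put $X=\Pi\bC x=\Pi\bB x$ and $Y=A^\circ\bB x-\bB Ax$. Then $Y\in\Ls$ and
\[
\bS_Ax=Y+\tfrac\beta2O\bB x+(A-A_0)\bB x .
\]
By \eqref{eq:halves}, both $\norm{\bB x}$ and $\norm{Y}$ are at most
$131R/\beta$. Lemma~\ref{lem:diffuse} therefore gives
$|\ip{OX}{Y}|\le\varepsilon(131R/\beta)^2$. Take the inner product of the last
display with $OX$, and use $\Pi OX=OX$ and \eqref{eq:block}:
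\[
\norm{X}\norm{\bS_Ax}\ge
\Bigl(\frac\beta2-\frac{3\beta}{16}\Bigr)\norm{X}^2
-\varepsilon\Bigl(\frac{131R}{\beta}\Bigr)^2 .
\]
The coefficient of $\norm{X}^2$ is at least $\beta/4$. Solving the quadratic
inequality gives
\begin{equation}\label{eq:tail}
\norm{X}\le\frac4\beta\norm{\bS_Ax}+262\sqrt{\varepsilon/\beta^3}\,R
=\frac4\beta\norm{\bS_Ax}+\frac R2 .
\end{equation}

\emph{Every direction.}
By \eqref{eq:head} and \eqref{eq:tail},
$R\le2(1+\Gamma+4/\beta)\norm{\bS_Ax}$. Together with \eqref{eq:halves}, this
gives
\begin{equation}\label{eq:all}
\norm{\bC x}+\norm{\bC Ax}+m\norm{x}\le\Gamma'\norm{\bS_Ax},
\qquad
\Gamma'=\frac{136}{\beta}\Bigl(1+\Gamma+\frac4\beta\Bigr).
\end{equation}

\emph{Every singular value.}
Let $i=\lceil j/2\rceil$. If $i=h$, then \eqref{eq:all} gives
$s_j(\bS_A)\ge\nu_i/\Gamma'$. Otherwise $i\le\ell$. Let $H_i\subset H_+$ be the
span of the first $i$ singular vectors of $\bC$, with projection $\pi_i$. For
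$u,v\in H_i$, put $y=u+A^\top v$. Then $\pi_-y=\pi_-A^\top v$. The map
$\pi_-A^\top|_{H_+}$ is the adjoint of the square block in \eqref{eq:block}, so
$\norm{v}\le16\norm{y}/\beta$. Also $\norm{u}\le\norm{y}+2\norm{v}$. Hence
$\norm{u}+\norm{v}\le49\norm{y}/\beta$.

The adjoint of $(u,v)\mapsto y$ is $x\mapsto(\pi_ix,\pi_iAx)$, which therefore
has $2i$ singular values at least $\beta/49$. By \eqref{eq:all} and
$s_i(\bC)\ge\nu_i$,
\[
\Gamma'\norm{\bS_Ax}\ge\nu_i\bigl(\norm{\pi_ix}+\norm{\pi_iAx}\bigr).
\]
It follows that $s_j(\bS_A)\ge s_{2i}(\bS_A)\ge\beta\nu_i/(49\Gamma')$.

Finally, $k$, $\Gamma$ and $\Gamma'$ are bounded by fixed polynomials in
$1/\beta$. Since $2/\beta\ge2$, there is a universal $\kappa$ with
$49\Gamma'/\beta\le(2/\beta)^\kappa$. This proves (i) and the first inequality
of (ii). The second is Proposition~\ref{prop:upper}, and (iii) holds because
$A\in\Ss$.
\end{proof}

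\begin{remark}[Two necessary restrictions]
The dependence on $\beta$ cannot be linear in general. Take
$B=\operatorname{diag}(1,-1,0)$, for which $m=1/2$. Let $A^\circ$ exchange the
first two coordinates and annihilate the third. If
$\norm{A-A^\circ}\le\beta\le1/2$, then $[A,B]$ has two singular values at least
$1$. Its diagonal is zero, and its last row and column are $O(\beta)$. Its
determinant, and hence its least singular value, is $O(\beta^2)$.

The parity condition in (iii) is also needed. The commutator of two symmetric
matrices is skew-symmetric, and so is singular in odd dimension.
\end{remark}

\subsection{Sensitivity Guarantees}

Put $c_0=2^{-\kappa}$. A \emph{common eigenspace} is a subspace on which almost
every $B_e$ acts as a scalar, which may depend on $e$. Let $r$ be the least
codimension of such a subspace.

\begin{corollary}[The median law]\label{cor:law}
Let $0<\rho<1$.
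\begin{enumerate}
\item[(i)] \textnormal{(Optimal sensitivity.)} Inequality \eqref{eq:law} holds.
Every consolidation operator of rate $\rho$ has $\mu(Q)\le2\rho m$, and some
affine one has $\mu(Q)\ge c_0\rho m$.
\item[(ii)] \textnormal{(Existence.)} The largest possible rank of $G_A$ is
$\min(d,2r)$. A faithful consolidation operator exists if and only if no common
eigenspace has dimension greater than $d/2$.
\item[(iii)] \textnormal{(Repair.)} Let $Q^\circ$ have rate $\rho$, and let
$0<\beta<1-\rho$. There is a matrix $D$ with $\norm{D}\le\beta$ such that
$Q(\theta)=Q^\circ(\theta)+D(\theta-\theta^\star)$ has rate $\rho+\beta$ and
$\mu(Q)\ge(\beta/2)^\kappa m$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $A^\circ=0$ and $\beta=1$, and put
$Q(\theta)=\theta^\star+\rho A(\theta-\theta^\star)$. With
Proposition~\ref{prop:upper} and \eqref{eq:mu}, this proves (i). Because the
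minima in Definition~\ref{def:spread} are attained, $\nu_i>0$ exactly when
$i\le r$. The same two results then show that this $A$ has $s_j(\bS_A)>0$ for
all $j\le\min(d,2r)$, and that no $A$ has $s_j(\bS_A)>0$ for $j>2r$. This proves
(ii). For (iii), let $A^\circ$ be the Jacobian of $Q^\circ$ and take
$D=A-A^\circ$.
\end{proof}

\begin{remark}[First moments and noise]
\citet{guha} also uses the criterion $s_d(\Ex[A,B_e])>0$. Since
$\Ex[A,B_e]=[A,\Ex B_e]$, its optimum is given by \eqref{eq:law} for the single
matrix $\Ex B_e$.

For noisy affine updates $P_e(\theta^\star+x)=\theta^\star+B_ex+n_e$ with
$\Ex\norm{n_e}^2\le\sigma^2$, an affine $Q$ with Jacobian $A$ has order-gap
$\norm{[A,B_e]x+(A-I)n_e}$. With the operator in (i), a root-mean-square
order-gap at most $\delta$ therefore certifies
$\norm{x}\le(\delta+2\sigma)/(c_0\rho m)$ at every state, provided $m>0$.
\end{remark}

When the median spread vanishes, the learner can still monitor the order-gaps
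of several consolidation operators.

\begin{corollary}[The quantile law]\label{cor:quantile}
Let $n\ge1$ and $q=\lceil d/(n+1)\rceil$. Then
\[
\frac{c_0}{3}\,\nu_q\;\le\;
\max_{\sum_{i=1}^nA_i^\top A_i\preceq I}\;\min_{\norm{x}=1}
\Bigl(\sum_{i=1}^n\norm{\bS_{A_i}x}^2\Bigr)^{1/2}\;\le\;2\nu_q .
\]
\end{corollary}

\begin{proof}
\emph{Upper bound.}
Choose $\bC=\bB-\lambda$ with $s_q(\bC)=\nu_q$. It has norm at most $\nu_q$ on a
subspace $H$ of codimension $q-1$. Since $(n+1)(q-1)<d$, some unit vector $x$
has $x,A_1x,\dots,A_nx\in H$. Both $\sum_i\norm{A_i\bC x}^2$ and
$\sum_i\norm{\bC A_ix}^2$ are then at most $\nu_q^2$.

\emph{Lower bound.}
Take $A_1$ and $\bC=\bB-\lambda$ from Theorem~\ref{thm:main} with $A^\circ=0$
and $\beta=1$. There is an orthogonal projection $\pi_1$ of rank $\min(2q,d)$
such that $\nu_q\norm{\pi_1x}$ and $\norm{\bC x}$ are both at most
$\norm{\bS_{A_1}x}/c_0$. Split $I-\pi_1$ into mutually orthogonal projections
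$\pi_2,\dots,\pi_n$ of rank at most $q$. For $i\ge2$, choose $A_i$ with
$A_i^\top A_i=\pi_i$ and with range in the span of the first $q$ singular
vectors of $\bC$. Then
\[
\nu_q\norm{\pi_ix}\le\norm{\bC A_ix}\le\norm{\bS_{A_i}x}+\norm{\pi_i\bC x}.
\]
Squaring and summing gives
$\nu_q^2\norm{x}^2\le3c_0^{-2}\sum_{i=1}^n\norm{\bS_{A_i}x}^2$. Since
$\sum_iA_i^\top A_i\preceq2I$, it remains to divide every $A_i$ by $\sqrt2$.
\end{proof}

\section{Application Across Three Domains}\label{sec:domains}

\subsection{Stochastic Gradient Descent}

\textbf{Expansion.}
A gradient step of size $\alpha$ has $B_e=I-\alpha H_e$, where $H_e$ is the
Hessian of the sampled loss at $\theta^\star$.

\textbf{Median spread.}
For full-batch descent with Hessian eigenvalues $t_1\le\dots\le t_d$,
\[
m=\frac\alpha2\min_i\,(t_{i+\ell}-t_i).
\]
If the spectrum is evenly spaced in $[0,1]$ and $d$ is large, then $m$ is about
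$\alpha/4$, even though the least eigenvalue is zero. By contrast, consider a
scalar-output model that interpolates $N$ samples under the squared loss. Each
per-sample Hessian has rank at most one, so $r\le N$, and $m=0$ when $d>2N$.

\textbf{Algorithmic consequence.}
With more than twice as many parameters as interpolated samples, no
consolidation operator is faithful. In even dimension, a proximal step is
always optimal up to a universal factor. Indeed, Theorem~\ref{thm:main} with
$A^\circ=I/2$ and $\beta=1/4$ gives a symmetric $A$ with $0\prec A\prec I$. This
is the Jacobian of the proximal map of the quadratic penalty with Hessian
$A^{-1}-I$.

\subsection{Reinforcement Learning}

\textbf{Expansion.}
In the linear actor-critic model of \citet{guha}, a temporal-difference update
changes the $d_w$ critic parameters and leaves the $d_\pi$ actor parameters
unchanged. Its Jacobian is $B_e=\operatorname{diag}(I-\alpha M_e,I)$. Write
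$M=\Ex M_e$.

\textbf{Median spread.}
The actor directions form a common eigenspace, so $r\le d_w$. If $d_\pi=d_w$,
restriction to the two blocks gives
\[
s_h\bigl(\Ex B_e-(1+t)I\bigr)\ge\max\{|t|,\;\alpha s_{d_w}(M)-|t|\},
\]
with equality at $t=0$. The median spread of $\Ex B_e$ therefore lies between
$\alpha s_{d_w}(M)/2$ and $\alpha s_{d_w}(M)$.

\textbf{Algorithmic consequence.}
If $d_\pi>d_w$, then $G_A$ has a kernel of dimension at least $d_\pi-d_w$ for
every $A$. Guha's restriction to an identifiable subspace is then unavoidable,
whatever coupling term is used. If $d_\pi=d_w$, the best first-moment
sensitivity is of order $\rho\alpha s_{d_w}(M)$. Invertibility of $M$ suffices
for a repair, with no rank condition on the existing policy-critic coupling.

\subsection{Recursive Language Models}

\textbf{Expansion.}
Consider a linear model of an aggregated state with $d\ge2$ slots. Chunk $i$ is
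read with probability $p_i$ and overwrites slot $i$ with its settled value.
Then $I-B_i$ is the projection onto the $i$th coordinate. Order the slots so
that $p_1\ge\dots\ge p_d$.

\textbf{Median spread.}
The singular values of $\bB-\lambda$ are the $L^2$ distances from $1-\lambda$
to the $d$ indicator functions of the events. Any $\ell+1$ of these indicators
include one with index at most $h$, whose distance from each of the others is
at least $\sqrt{p_h}$. Together with the choice $\lambda=1$, this gives
$\sqrt{p_h}/2\le m\le\sqrt{p_h}$.

\textbf{Algorithmic consequence.}
The best sensitivity is set by the coverage of the median slot. It is positive
exactly when at least half of the slots are read with positive probability.

\section{Related Work}\label{sec:related}

\textbf{The order-gap.}
The framework, the two Jacobian criteria and the actor-critic repair are due to
\citet{guha}. \citet{guhaetal} note that, for a given $A$, the Gramian is
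positive definite exactly when the commutators have trivial common kernel.
These criteria test a proposed operator. We optimise over all operators and
express the answer through the evidence alone. Commutators of updates have also
been used to predict the effect of training order \citep{sweeney}.

\textbf{Commutator estimates.}
The closest mathematical work concerns a single operator. \citet{stampfli}
proved that $\sup_{\norm{A}\le1}\norm{[A,B]}$ is twice the distance from $B$ to
the scalars on a complex Hilbert space. This is a sharp form of the case $j=1$
of Theorem~\ref{thm:main}(ii) for one operator. \citet{bersukochev} bounded the
modulus of a commutator with a suitable unitary below by $|B-\lambda I|$ for
self-adjoint $B$, and \citet{bbs} obtained estimates for normal $B$. These
results hold in von Neumann factors with sharp or nearly sharp constants, and
they are the model for the first term in Theorem~\ref{thm:main}(i). Here one
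matrix must serve an arbitrary family with no loss in the size of the family.
It must also control the least singular value and lie near a prescribed matrix.

\textbf{Ranks and factorisations.}
The possible ranks of $[A,B]$ for one fixed $B$ were studied by
\citet{guralnick}. Corollary~\ref{cor:law}(ii) gives the maximal rank for a
family, and Theorem~\ref{thm:main}(ii) is its quantitative form. Recent
dimension-free bounds \citep{shen,tran} address a different problem, in which
the commutator is prescribed and both factors may be chosen.

\textbf{Sources of the techniques.}
The idea that a maximiser of a polynomial stays far from its zeros comes from
polynomial proofs of plank theorems \citep{ortega,zhao,gkp}. The smoothing
argument for \eqref{eq:gauss} follows the variational method of \citet{catoni}
and \citet{zhivotovskiy}. The comparison of Gaussian and orthogonal matrices by
polar decomposition is standard \citep{marcus}. The split into a bounded
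structured part and a diffuse remainder is in the spirit of weak regularity
\citep{frieze}.

\section{Discussion}\label{sec:discussion}

\textbf{What the median law says.}
An order-gap can fail to detect errors for two reasons. The evidence may act as
a scalar on most of the state space, and then no single consolidation operator
helps. Otherwise the fault lies with the consolidation operator, and an
arbitrarily small correction removes it. The median spread distinguishes the
two cases and measures what can be recovered.

\textbf{Limitations.}
First, the constants produced by the proof are far too small for numerical use,
and we claim no running-time bound for the construction. Second, the design
uses $\theta^\star$ and the law of the Jacobians, and the correction may be a
dense matrix. The theorem describes what is achievable, and does not learn the
design from a trajectory. Third, for nonlinear operators the conclusions are
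local. The upper bounds concern the order-gap at one state, and a window of
states may reveal more. Fourth, the two-sided formula is for the
root-mean-square order-gap. For the mean order-gap, the upper bound and the
existence criterion still hold, but we do not claim a matching lower bound.

\textbf{Further questions.}
It would be useful to know the best constant in \eqref{eq:law}, and whether a
correction of size $\beta$ can always achieve sensitivity of order $\beta^2m$.
The corresponding problems for diagonal consolidation and for the supremum norm
also remain.

\section{Conclusion}

The best local sensitivity of the order-gap is the median spread of the
evidence, up to a universal factor (Corollary~\ref{cor:law}). A single
consolidation operator nearly maximises the whole spectrum of the commutator
Gramian. One can be found within distance $\beta$ of any given operator, at a
loss polynomial in $\beta$ (Theorem~\ref{thm:main}). The sensitivity assumption
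behind order-gap stopping can therefore be met exactly when no common
eigenspace of the evidence occupies more than half of the state space.

\begin{thebibliography}{99}

\bibitem[Ber et al.(2023)]{bbs}
A.~Ber, M.~Borst and F.~Sukochev. Commutator estimates for normal operators in
factors with applications to derivations. arXiv:2304.10775, 2023.

\bibitem[Ber and Sukochev(2012)]{bersukochev}
A.~Ber and F.~Sukochev. Commutator estimates in $W^*$-factors.
\emph{Trans. Amer. Math. Soc.} 364, 2012. arXiv:1008.3210.

\bibitem[Borwein and Erd\'elyi(1995)]{borwein}
P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}.
Springer, 1995.

\bibitem[Catoni and Giulini(2017)]{catoni}
O.~Catoni and I.~Giulini. Dimension-free PAC-Bayesian bounds for matrices,
vectors, and linear least squares regression. arXiv:1712.02747, 2017.

\bibitem[Edelman(1988)]{edelman}
A.~Edelman. Eigenvalues and condition numbers of random matrices.
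\emph{SIAM J. Matrix Anal. Appl.} 9, 1988.

\bibitem[Frieze and Kannan(1999)]{frieze}
A.~Frieze and R.~Kannan. Quick approximation to matrices and applications.
\emph{Combinatorica} 19, 1999.

\bibitem[Glazyrin et al.(2023)]{gkp}
A.~Glazyrin, R.~Karasev and A.~Polyanskii. Covering by planks and avoiding
zeros of polynomials. \emph{Int. Math. Res. Not.}, 2023.

\bibitem[Guha(2026)]{guha}
D.~Guha. Consolidation-expansion operator mechanics: a unified framework for
adaptive learning. arXiv:2605.09968, 2026.

\bibitem[Guha et al.(2026)]{guhaetal}
D.~Guha, A.~Mukherjee, S.~Kukreja and T.~Kumar. State representation and
termination for recursive reasoning systems. arXiv:2605.06690, 2026.

\bibitem[Guralnick and Lanski(1983)]{guralnick}
R.~Guralnick and C.~Lanski. The rank of a commutator.
\emph{Linear and Multilinear Algebra} 13, 1983.

\bibitem[Marcus and Pisier(1981)]{marcus}
M.~Marcus and G.~Pisier. \emph{Random Fourier Series with Applications to
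Harmonic Analysis}. Princeton University Press, 1981.

\bibitem[Ortega-Moreno(2021)]{ortega}
O.~Ortega-Moreno. An optimal plank theorem. \emph{Proc. Amer. Math. Soc.} 149,
2021.

\bibitem[Shen et al.(2026)]{shen}
H.~Shen, J.~Wang and L.~Zhi. A dimension-independent commutator bound.
arXiv:2609.09938, 2026.

\bibitem[Stampfli(1970)]{stampfli}
J.~Stampfli. The norm of a derivation. \emph{Pacific J. Math.} 33, 1970.

\bibitem[Sweeney(2026)]{sweeney}
J.~Sweeney. The geometry of sequential learning: Lie-bracket prediction of
transfer order. arXiv:2606.24993, 2026.

\bibitem[Tran(2026)]{tran}
T.~Tran. Quantum expanders and dimension-free commutator bounds.
arXiv:2609.20161, 2026.

\bibitem[Zhao(2022)]{zhao}
Y.~Zhao. Exploring a planet, revisited. \emph{Amer. Math. Monthly} 129, 2022.

\bibitem[Zhivotovskiy(2024)]{zhivotovskiy}
N.~Zhivotovskiy. Dimension-free bounds for sums of independent matrices and
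simple tensors via the variational principle. \emph{Electron. J. Probab.} 29,
2024.

\end{thebibliography}

\end{document}
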